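# Near-optimal parallel shadow estimation of unitary channels from a known set

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who probes a quantum evolution usually knows something about it beforehand. We determine how much such knowledge can reduce the cost of classical shadow estimation of unitary channels (CSEU) when all queries are made in parallel. For an arbitrary $d$-dimensional unitary and observables of constant effective size, He, Li, Scully, Zhou, and Yang showed that error $\varepsilon$ costs $\Theta(\min\{d\varepsilon^{-2},d^{3/2}\varepsilon^{-1}\})$ queries. Suppose instead that the unitary lies in a known set of $N\ge d^2$ candidates. For large $d$ and small $\varepsilon$, we prove that the worst-case number of parallel queries is
$$
\frac d\varepsilon\,\min\Big\{(\log N)^{1/4},\ \sqrt d,\ \frac1\varepsilon\Big\}
$$
up to a factor polynomial in $\log\log N$. Under the same conditions, and up to the same kind of factor, parallel tomography in diamond distance costs $d\varepsilon^{-1}\min\{\sqrt{\log N},d\}$ queries. The protocols use only the unitary itself, while these lower bounds also allow parallel inverse and controlled queries. Finally, for parallel tomography with ordinary queries and $\log N\le d$, an additional factor $\sqrt{\log\log N}$ is necessary.

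## 1 Introduction

A classical shadow is a measurement record from which properties of a quantum system can be predicted after the experiment has ended [HKP20]. For an unknown unitary $U$, the natural properties are the expectation values $\mathrm{tr}[OU\rho U^\dagger]$. Predicting them is known as classical shadow estimation of unitary channels (CSEU) [KTCT23, LLC24, LYZZ25]. He, Li, Scully, Zhou, and Yang [HLS+26] found its query complexity for observables of constant effective size. Their protocol makes all queries in one parallel layer, so the device is needed only once.

That result concerns a completely unknown unitary. In practice, $U$ may be a circuit of bounded size or one of a list of modelled faults. The closing remark of [HLS+26, Appendix F] observes that shadows can exploit such a promise. If $U$ lies in a known set of $N$ unitaries, then $O(\log N)$ shadows suffice to learn it in diamond distance, still within one layer.

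This raises two questions. Is the factor $\log N$ necessary? And does the promise make the shadow itself cheaper?

We answer both up to powers of $\log\log N$. Until the promise becomes useless, parallel tomography costs $d\sqrt{\log N}/\varepsilon$ queries and a parallel shadow costs $d(\log N)^{1/4}/\varepsilon$ queries. The upper bounds hold for every candidate set, with no assumption of separation or algebraic structure.

The lower bounds show that the benefit of a promise runs out early. For $\varepsilon\ge d^{-1/2}$, the $O(d/\varepsilon^2)$ bound of [LYZZ25, HLS+26] is already optimal among parallel protocols on circuits with $\mathrm{poly}(\log d,1/\varepsilon)$ gates. All results concern query complexity. The final measurement and the classical processing need not be efficient.

## 2 Classical shadow estimation of unitary channels from a known set

We write $\mathcal U$ for the channel of a unitary $U$, and $\|\cdot\|$ for the operator norm. Logarithms are natural, and throughout
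$$L:=\log N .$$

A *parallel protocol* prepares a state of $T$ query registers and an ancilla, applies one oracle to each query register, and performs an arbitrary joint measurement. With *ordinary* queries, every oracle is $U$. With *extended* queries, each may be $U$, $U^\dagger$, or a controlled version of either.

**Problem 2.1 (CSEU over a known set).** We are given a set $\mathsf S\subseteq\mathsf U(d)$ with $|\mathsf S|\le N$, parameters $0<\varepsilon<1$ and $\mathscr B\ge1$, and query access to an unknown $U\in\mathsf S$. A *request* consists of a state $\rho$ and a Hermitian $O$ with $\|O\|=1$ and $\mathrm{tr}(O_0^2)\le\mathscr B$, where $O_0=O-\mathrm{tr}(O)I/d$. The task is to produce classical data before the request is known. For every request, these data must determine $\mathrm{tr}[OU\rho U^\dagger]$ to within $\varepsilon$ with probability at least $2/3$.

Without a promise, Li, Yi, Zhou, and Zhu [LYZZ25] used $O(d\varepsilon^{-2}+d\sqrt{\mathscr B}\varepsilon^{-1})$ queries. Theorem 2.3 of [HLS+26] gives a protocol with
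$$
O\big(\min\{d\varepsilon^{-2}+d\sqrt{\mathscr B}\,\varepsilon^{-1},\ d^{3/2}\varepsilon^{-1}\}\big) \tag{1}
$$
ordinary parallel queries. Their lower bound matches this for constant $\mathscr B$ and also covers sequential protocols. It uses a candidate set with $L=\Theta(d\min\{d,\varepsilon^{-2}\})$. Table 1 compares these results with ours.

| Task | Prior parallel upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| CSEU, $\mathscr B\le\varepsilon^{-2}$ | $\min\{\sqrt d,\varepsilon^{-1}\}$ [HLS+26] | $L^{1/4}\log^5L$ | $\min\{L^{1/4},\sqrt d,\varepsilon^{-1}\}$ |
| Tomography | $L\min\{\sqrt d,\varepsilon^{-1}\}$ [HLS+26]; $d$ [HLY26] | $\sqrt L\log^{10}L$ | $\min\{\sqrt L,d\}$; $\sqrt{L\log L}$ if $L\le d$ |

*Table 1. Ordinary parallel queries in units of $d/\varepsilon$, up to constants, for $N\ge d^2$, large $d$ and small $\varepsilon$.*

**Theorem 2.2 (Upper bound).** Let $N\ge\max\{d,16\}$ and $1\le\mathscr B\le\varepsilon^{-2}$. For every $\mathsf S$, Problem 2.1 can be solved with
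$$
O\Big(\frac d\varepsilon\min\Big\{L^{1/4}\log^5L,\ \sqrt d,\ \frac1\varepsilon\Big\}\Big)
$$
ordinary parallel queries. The input state does not depend on $\mathsf S$.

The condition on $\mathscr B$ admits all observables of norm one when $\varepsilon\le d^{-1/2}$. In all lower bounds, $d_0$ and $\varepsilon_0>0$ denote universal constants.

**Theorem 2.3 (Lower bound).** Let $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $N\ge d^2$. There is a set $\mathsf S$ for which every parallel protocol for Problem 2.1 uses
$$
\Omega\Big(\frac d\varepsilon\min\Big\{L^{1/4},\ \sqrt d,\ \frac1\varepsilon\Big\}\Big)
$$
queries. This holds with extended queries, and even if $\rho$ and $O$ are restricted to rank-one projectors.

## 3 Applications

### 3.1 Unitary channel tomography with parallel queries

*Tomography over $\mathsf S$* asks for a channel within diamond distance $\varepsilon$ of $\mathcal U$, with probability at least $2/3$, for every $U\in\mathsf S$.

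For the whole unitary group, Haah, Kothari, O'Donnell, and Tang [HKOT23] showed that $\Theta(d^2/\varepsilon)$ sequential queries are needed and suffice. Scully and Zhou [SZ26] obtained $O(d^2\log d/\varepsilon)$ in parallel. He, Li, and Yang [HLY26, Theorem 1.1] obtained $O(d^2/\varepsilon)$ ordinary parallel queries. For a finite set, the method of [HLS+26] costs $O(L\min\{d\varepsilon^{-2},d^{3/2}\varepsilon^{-1}\})$.

**Theorem 3.1 (Tomography over a known set).** For $N\ge\max\{d,16\}$ and $0<\varepsilon<1$, tomography over any set of at most $N$ unitaries can be performed with
$$
O\Big(\frac d\varepsilon\min\big\{\sqrt L\,\log^{10}L,\ d\big\}\Big)
$$
ordinary parallel queries. Conversely, for $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $N\ge d^2$, some such set requires $\Omega(d\varepsilon^{-1}\min\{\sqrt L,d\})$ parallel queries, even extended ones.

No logarithmic overhead is needed at $L\approx d^2$, so one might expect the exact answer to be $d\sqrt L/\varepsilon$. This is false.

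**Theorem 3.2 (An overhead is necessary).** Let $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $d^2\le N\le e^d$. There is a set of at most $N$ unitaries over which tomography requires
$$
\Omega\Big(\frac d\varepsilon\sqrt{L\log L}\Big)
$$
ordinary parallel queries.

A square-root dependence on $\log N$ is known in two other models. One is sequential identification of Boolean oracles [Kot14]. The other is classical learning of a matrix from a finite family, in Frobenius norm, with adaptive and exact matrix-vector products [AAC+25]. Here the queries form one layer and the error is measured on the worst input.

### 3.2 Learning circuits of bounded size

Zhao, Lewis, Kannan, Quek, Huang, and Caro [ZLK+24, Theorem 3] learn an $n$-qubit circuit of $G$ two-qubit gates in diamond distance with $\widetilde O(2^nG/\varepsilon)$ sequential queries. We reduce $G$ to $\sqrt G$ with a single layer of queries.

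**Corollary 3.3.** Let $d=2^n\ge d_0$, $\varepsilon\le\varepsilon_0$ and $Cn^3\le G\le4^n$, where $C$ is a universal constant. Up to factors polynomial in $n$ and $\log(1/\varepsilon)$, the parallel query complexities for circuits of at most $G$ two-qubit gates are
$$
\frac{2^n\sqrt G}{\varepsilon}\quad\text{for tomography},\qquad
\frac{2^n}{\varepsilon}\min\Big\{G^{1/4},\frac1\varepsilon\Big\}\quad\text{for CSEU with }1\le\mathscr B\le\varepsilon^{-2}.
$$
Moreover, if $\varepsilon\ge2^{-n/2}$, parallel CSEU for circuits of $O(n^3\varepsilon^{-4})$ gates requires $\Omega(2^n\varepsilon^{-2})$ queries.

## 4 Technical overview

### 4.1 Establishing the upper bound

#### 4.1.1 From parallel queries to Gaussian samples

Take $d$ bosonic signal modes $a_i$ and $d$ reference modes $b_i$. A *probe of strength* $\nu>0$ for a unitary $W$ is the normalized state
$$
|\Omega_\nu(W)\rangle\ \propto\ \exp\Big(\sqrt{\tfrac{\nu}{\nu+1}}\sum_{i,j}W_{ij}a_i^\dagger b_j^\dagger\Big)|0\rangle .
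$$
It arises from $d$ two-mode squeezed vacua by applying $W$ to every signal photon. The number of signal photons is a sum of $d$ independent geometric variables of mean $\nu$.

**Lemma 4.1.** Fix a list of strengths with sum $\bar\nu$. Using at most $100d\bar\nu$ ordinary parallel queries, one can prepare the corresponding probes for $W=e^{i\phi}U$, up to trace distance $0.01$. Here $\phi$ is uniformly random, unknown, and common to all probes.

*Proof.* Averaging over $\phi$ dephases the total number $s$ of signal photons. The law of $s$ is independent of $U$ and has mean $d\bar\nu$. For $m$ probes, the $s$-photon signal sector is $\mathrm{Sym}^s(\mathbb C^d\otimes\mathbb C^m)$, on which $U$ acts as $(U\otimes I)^{\otimes s}$. Sample $s$, prepare that component of the probes for $I$, and make $s$ parallel queries. Abort if $s>100d\bar\nu$, which has probability at most $0.01$. ∎

To *read a probe against* a known unitary $V$, apply $V^\dagger$ to the signal photons, undo the squeezing, and measure in the coherent states $|u\rangle|\bar v\rangle$. This is a multimode $\mathsf{SU}(1,1)$ interferometer [YMK86]. Adaptive unsqueezing followed by heterodyne detection is also used in Gaussian state tomography [BMEM25]. Since $V$ enters after the queries, it may depend on the readings of other probes.

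**Lemma 4.2.** Put $E=V^\dagger W-I$, $\beta=\nu(\nu+1)$ and $Z=\sqrt\beta\,(I-\nu E)^{-1}E$.

1. The reading $(u,v)$ is a centred complex Gaussian vector with inverse covariance $\begin{pmatrix}I&-Z\\-Z^\dagger&I\end{pmatrix}$. Moreover, $\mathbb E\,uu^\dagger=\mathbb E\,vv^\dagger=I+\beta EE^\dagger$.
2. Suppose $\|E\|\le\alpha\le2$ and $\nu=1/\alpha$. From $m$ readings one obtains an unbiased estimator $\widehat E$ of $E$ such that
$$
\mathbb E\,|\mathrm{tr}[A(\widehat E-E)]|^2\le\frac{16\alpha^2}{m}\|A\|_F^2,\qquad
\mathbb E\,\|P(\widehat E-E)P\|\le C\alpha\sqrt{\frac{\operatorname{rank}P}{m}}
$$
for every matrix $A$ and every projector $P$ of rank at most $m/2$.

#### 4.1.2 From Gaussian samples to a reference unitary

Let $\mathsf S^\circ=\{e^{i\phi}U:U\in\mathsf S,\ \phi\in\mathbb R\}$. The following proposition is the main step.

**Proposition 4.3.** Let $N\ge\max\{d,16\}$ and $0<\alpha\le1$. There is a list of strengths, depending only on $d,N,\alpha$ and with sum $O(\sqrt L\log^{10}L/\alpha)$, that has the following property. For every $\mathsf S$ with $|\mathsf S|\le N$, there is a measurement which, given the probes for any $W\in\mathsf S^\circ$, returns a unitary $V$ with $\|V-W\|\le\alpha$ with probability at least $0.9$.

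Selecting a candidate by pairwise comparisons would use about $L$ probes of strength $1/\alpha$. We instead use about $L/r$ probes of strength $r/(\alpha\sqrt L)$ at each of the geometrically spaced scales $r$ between roughly $\sqrt L$ and $L$. Every scale has total strength about $\sqrt L/\alpha$. The probes are read in three passes.

1. **Increasing $r$.** Maximum likelihood estimation gives a reference whose error has $r$-th singular value $O(\alpha\sqrt L/r)$. About $\sqrt L$ directions may still be inaccurate.
2. **Decreasing $r$.** We find nested subspaces, of dimension about $r$, that nearly contain all inaccurate directions. The $L/r$ samples at this scale are too few to span these directions. We obtain the subspace from the linear response of a Lipschitz denoiser built from the candidate set.
3. **The remaining block.** Lemma 4.2 estimates the error on the last subspace, which has dimension about $\sqrt L$.

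The proofs are in Appendix B.

#### 4.1.3 From the reference unitary to predictions

*Proof of the upper bound in Theorem 3.1.* Apply Lemma 4.1 and Proposition 4.3 with $\alpha=\varepsilon/2$, and use $\|\mathcal V-\mathcal U\|_\diamond\le2\|V-W\|$. If $d$ is the smaller term of the minimum, use [HLY26] instead. ∎

*Proof of Theorem 2.2.* By (1), it suffices to treat the case where $L^{1/4}\log^5L$ is the smallest term. Then $\alpha:=\varepsilon L^{1/4}\log^5L$ lies in $[\varepsilon,1]$.

Prepare the probes of Proposition 4.3 together with two batches of $m=\lceil1600\alpha^2/\varepsilon^2\rceil$ probes of strength $1/\alpha$. The number of queries is
$$
O\Big(\frac{d\sqrt L\log^{10}L}{\alpha}+\frac{d\alpha}{\varepsilon^2}\Big)=O\Big(\frac{dL^{1/4}\log^5L}{\varepsilon}\Big).
$$

Condition on $\phi$ and on a reference $V$ with $\|V-W\|\le\alpha$. Read the two batches against $V$, and store $\widehat W_j=V(I+\widehat E_j)$ for $j=1,2$. The errors $D_j=\widehat W_j-W$ are independent and centred. They satisfy $\mathbb E|\mathrm{tr}[AD_j]|^2\le\sigma^2\|A\|_F^2$ with $\sigma=\varepsilon/10$.

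As in the quadratic estimators of [GPS24, LYZZ25, HLS+26], we multiply two independent snapshots and predict
$$
\mathrm{Re}\,\mathrm{tr}[O_0\widehat W_1\rho\widehat W_2^\dagger]+\mathrm{tr}(O)/d .
$$
Before taking the real part, the error is a sum of three uncorrelated terms. The two linear terms each have second moment at most $4\sigma^2$, because $\|O_0\|\le2$ and $\|\rho\|_F\le1$. The third satisfies
$$
\mathbb E|\mathrm{tr}[O_0D_1\rho D_2^\dagger]|^2\le\sigma^2\,\mathbb E\|\rho D_2^\dagger O_0\|_F^2\le\sigma^4\|\rho\|_F^2\|O_0\|_F^2\le\sigma^4\mathscr B,
$$
where the middle step applies the variance bound to each entry.

The mean squared error is therefore below $0.09\varepsilon^2$. By Chebyshev's inequality, the total failure probability is at most $0.01+0.1+0.09<1/3$. ∎

### 4.2 Establishing the lower bound

We encode $b^2$ signs in a small rotation on one of about $d/(2b)$ disjoint blocks of coordinates. A parallel protocol must distribute its registers before it knows which block is used, so some block receives only $O(Tb/d)$ of them on average. This is the usual averaging argument for nonadaptive search [BBBV97, Mon10].

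On that block we follow the list-decoding and dimension-counting strategy of [HLS+26], which builds on [HKOT23]. Taking $b\approx\sqrt L$ gives Theorem 2.3 and the lower bound of Theorem 3.1 (Appendix C).

For Theorem 3.2, we use nested blocks of many sizes. The input state assigns a random Young diagram to each block. Learning a rotation of rank about $L/b$ on a block of size $b$ forces substantial weight into the rows beyond roughly $L/(b\log L)$. The Littlewood-Richardson rule then shows that the demands of different block sizes add up (Appendix D).

## 5 Discussion and outlook

**The remaining factor.** For ordinary parallel tomography with $d^2\le N\le e^d$, the overhead over $d\sqrt L/\varepsilon$ lies between $\sqrt{\log L}$ and $\log^{10}L$. We have not determined its exact order. For CSEU, we do not know whether any overhead is needed.

**Larger observables.** Theorem 2.3 holds for every $\mathscr B\ge1$, whereas Theorem 2.2 assumes $\mathscr B\le\varepsilon^{-2}$. We have not determined the joint dependence on $N$ and $\mathscr B$ beyond that range.

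**Other resources.** Our measurement stores probes while reading others, and its classical part works with the whole candidate set. It would be useful to know which structured sets admit efficient versions. Our lower bounds use the single query layer in an essential way and make no claim about sequential protocols.

## Appendix A. Preliminaries

The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\mathcal{CN}(0,\Sigma)$ for the circularly symmetric complex Gaussian law with covariance $\Sigma$.

**Fact A.1** [BLM13, Ver18].

1. A $1$-Lipschitz function of a standard real Gaussian vector has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
2. A $p\times\ell$ matrix of independent standard Gaussians or uniform signs has expected operator norm at most $C(\sqrt p+\sqrt\ell)$.
3. The sample covariance $\widehat\Sigma$ of $m\ge D$ independent centred Gaussian vectors in dimension $D$ with covariance $\Sigma$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{D/m}$.

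**Fact A.2** [Kir34]. A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

**Fact A.3** [TJ74]. For independent centred random matrices $X_i$ and $p\ge2$, the Schatten $p$-norm satisfies $\mathbb E\|\sum_iX_i\|_p^2\le Cp\sum_i\mathbb E\|X_i\|_p^2$.

**Fact A.4** [Ful97, GW09]. Let $\mathcal W_\lambda$ be the polynomial irreducible representation of $\mathsf U(b)$ with Young diagram $\lambda$. Write $\lambda_{\le r}$ for the diagram formed by its first $r$ rows, and $\lambda_{>r}$ for that formed by the remaining rows.

1. $\mathcal W_\lambda$ embeds in $\mathcal W_{\lambda_{\le r}}\otimes\mathcal W_{\lambda_{>r}}$, and $\mathcal W_{\lambda_{\le r}}$ embeds in $\mathrm{Sym}^{|\lambda_{\le r}|}(\mathbb C^b\otimes\mathbb C^r)$.
2. If $\mathcal W_\mu\otimes\mathcal W_\kappa$ occurs in the restriction of $\mathcal W_\lambda$ to $\mathsf U(b/2)\times\mathsf U(b/2)$, then $|\lambda|=|\mu|+|\kappa|$ and $\mu+\kappa$ dominates $\lambda$. Hence $|\lambda_{>k}|\ge|\mu_{>k}|+|\kappa_{>k}|$ for all $k$.
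3. Let $\{H_j\}$ be an orthonormal basis of the traceless Hermitian matrices. The sum of the squares of their Lie algebra actions on $\mathcal W_\mu$ is the scalar
$$
\sum_i\mu_i(\mu_i+b+1-2i)-\frac{|\mu|^2}{b}\ \le\ \|\mu\|_2^2+b|\mu| .
$$

**Fact A.5.** If two unitaries $U,V$ fix a common nonzero vector, then $\|U-V\|\le\|\mathcal U-\mathcal V\|_\diamond$.

*Proof.* Let $e^{i\theta}\ne1$ be an eigenvalue of $U^\dagger V$. On the equal superposition of a corresponding eigenvector and the fixed vector, the two outputs differ in trace norm by $|1-e^{i\theta}|$. Maximize over $\theta$. ∎

## Appendix B. Deferred proofs for the parallel protocol

### B.1 Proof of Lemma 4.2

The matrix $E$ is normal and satisfies $EE^\dagger=-(E+E^\dagger)$. Hence
$$
(I-\nu E)(I-\nu E)^\dagger=I+\beta EE^\dagger,\qquad I-ZZ^\dagger=(I+\beta EE^\dagger)^{-1}.
$$
In particular, $Z$ is well defined and $\|Z\|<1$.

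After applying $V^\dagger$, the state is annihilated by each component of $a-\sqrt{\nu/(\nu+1)}\,(I+E)b^\dagger$. Here $b^\dagger$ denotes the column of creation operators. Undoing the squeezing makes the substitutions
$$
a\mapsto\sqrt{\nu+1}\,a+\sqrt\nu\,b^\dagger,\qquad b^\dagger\mapsto\sqrt{\nu+1}\,b^\dagger+\sqrt\nu\,a .
$$
The new state is thus annihilated by $(I-\nu E)a-\sqrt\beta Eb^\dagger$, and so by $a-Zb^\dagger$. By symmetry it is also annihilated by $b-Z^Ta^\dagger$. It is therefore proportional to $\exp(\sum_{ij}Z_{ij}a_i^\dagger b_j^\dagger)|0\rangle$.

The outcome density is proportional to $\exp(-\|u\|^2-\|v\|^2+2\,\mathrm{Re}\,u^\dagger Zv)$. Inverting the block matrix proves part 1 and also gives
$$
\mathbb E\,uv^\dagger=(I-ZZ^\dagger)^{-1}Z=\sqrt\beta\,\big((\nu+1)E+\nu E^\dagger\big).
$$

For part 2, let $\widehat E$ be the average over the readings of
$$
\frac{(\nu+1)uv^\dagger-\nu\,vu^\dagger}{(2\nu+1)\sqrt\beta}.
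$$
The previous formula shows that $\widehat E$ is unbiased. The hypotheses give $\beta^{-1/2}\le\alpha$ and $I+\beta EE^\dagger\preceq4I$. By Wick's formula,
$$
\mathrm{Var}(v^\dagger Au)=\mathrm{tr}\big[A\,\mathbb E(uu^\dagger)A^\dagger\,\mathbb E(vv^\dagger)\big]\le16\|A\|_F^2,
$$
and the same bound holds for $u^\dagger Av$. The triangle inequality in $L^2$ gives the first estimate. The second follows from Fact A.1(3) applied to $(Pu,Pv)$. ∎

### B.2 Finding a subspace with a Lipschitz denoiser

The next lemma is classical. Its proof draws on Stein's Gaussian identity [Ste81], on the use of Kirszbraun's theorem to build stable decoders [CDPW22], and on the empirical observation that the derivative of a denoiser resembles a projector onto the signal space [MKSF20].

**Lemma B.1.** Let $L\ge1$, $D\le e^L$ and $0<\delta<1$. Let $r\ge2$ and $m\ge L/r$ be integers. Consider a known family of at most $e^L$ positive semidefinite matrices $\Sigma_y$ on $\mathbb C^D$. Suppose that, for each $y$, the eigenvalues of $\Sigma_y$ after the largest $r$ sum to at most $r$.

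From $m\lceil C\delta^{-3}\log r\rceil$ samples of $\mathcal{CN}(0,I+\Sigma_x)$, with $x$ unknown, one can compute a projector $P$ such that, with probability at least $1-\delta$,
$$
\operatorname{rank}P\le\frac{Cr}{\delta^3},\qquad
\|(I-P)\Sigma_x^{1/2}\|\le2\delta\|\Sigma_x\|^{1/2}+C\min\Big\{\sqrt r,\ \sqrt{1+D/m}\Big\}.
$$

*Proof.* Put $h=rm\ge L$ and $A=\Sigma_x^{1/2}$. Let $G,G',G''$ be independent $D\times m$ matrices with independent $\mathcal{CN}(0,1)$ entries. A batch of $m$ samples has the form $Y=X+G'$ with $X=AG$. We supply $G''$ ourselves. The total noise $\Xi=G'+G''$ is a standard Gaussian vector of $\mathbb R^{2Dm}$. Lipschitz constants below refer to the Frobenius norm.

**Step 1: A Lipschitz denoiser.** Let $\mathcal M_y$ be the space of matrices whose columns lie in the span of the top $r$ eigenvectors of $\Sigma_y$. Put $t=6\sqrt h$. Call a matrix *mild* if its projection onto every $\mathcal M_y+\mathcal M_{y'}$ has Frobenius norm at most $t$. These spaces have real dimension at most $4h$. By Fact A.1(1), $\Xi$ fails to be mild with probability at most $e^{2L}e^{-8h}\le e^{-6h}$.

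Let $\mathcal A$ be the set of sums $X_1+\Xi_1$ with $X_1\in\bigcup_y\mathcal M_y$ and $\Xi_1$ mild. For two such sums $Y_1=X_1+\Xi_1$ and $Y_2=X_2+\Xi_2$, projecting onto the space $\mathcal M_y+\mathcal M_{y'}$ that contains $X_1-X_2$ gives
$$
\|X_1-X_2\|_F\le\|Y_1-Y_2\|_F+2t. \tag{2}
$$

Choose a maximal $t$-separated subset of $\mathcal A$. Fix a decomposition of each of its points, and map the point to the first summand. By (2), this map is $3$-Lipschitz. Let $\eta_0$ be an extension given by Fact A.2.

Every point of $\mathcal A$ is within $t$ of the separated subset, so (2) gives $\|\eta_0(X_1+\Xi_1)-X_1\|_F\le6t$ whenever $\Xi_1$ is mild. For arbitrary $\Xi_1$, comparison with $\Xi_1=0$ gives the bound $6t+3\|\Xi_1\|_F$. By Cauchy-Schwarz and $Dm\le he^h$,
$$
\mathbb E\big[\|\Xi\|_F^2\,\mathbf 1_{\Xi\text{ not mild}}\big]\le CDm\,e^{-3h}\le Ch .
$$
Finally, the mean squared distance of $X$ from $\mathcal M_x$ is at most $h$. Applying these bounds to the projection of $X$ onto $\mathcal M_x$, and using the Lipschitz property, we obtain
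$$
\mathbb E\|\eta_0(X+\Xi)-X\|_F^2\le Ch .
$$

**Step 2: Control in operator norm.** Let $\theta=\mathbb E\|\Xi\|\le C\sqrt{D+m}$. Let $\pi$ be the Frobenius projection onto the operator-norm ball of radius $\theta$. This map truncates singular values, and it is odd and $1$-Lipschitz. Define the $5$-Lipschitz map
$$
\eta(Y')=Y'+\pi\big(\eta_0(Y')-Y'\big).
$$

The error $F=\eta(X+\Xi)-X$ satisfies $\|F\|\le\|\Xi\|+\theta$ and
$$
\|F\|_F\le\|\eta_0(X+\Xi)-X\|_F+\|\Xi-\pi(\Xi)\|_F .
$$
The last term is at most $\sqrt m\,(\|\Xi\|-\theta)_+$, whose second moment is at most $m$ by Fact A.1(1). Therefore
$$
\mathbb E\|F\|_F^2\le Crm,\qquad \mathbb E\|F\|^2\le C\min\{rm,\ D+m\}. \tag{3}
$$

**Step 3: The linear response.** From the data $Y$, compute the $D\times D$ matrix
$$
J(Y)=\frac1m\,\mathbb E_{G''}\big[\eta(Y+G'')\,G''^\dagger\big].
$$
We claim that
$$
\|J\|\le5,\qquad \mathbb E\|J\|_F^2\le Cr,\qquad \|(\mathbb EJ)A-A\|\le C\min\Big\{\sqrt r,\sqrt{1+D/m}\Big\}. \tag{4}
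$$

For the first bound, fix unit vectors $w,z$. The matrix $(I-zz^\dagger)G''$ is independent of the centred vector $G''^\dagger z$. We may therefore subtract $\eta(Y+(I-zz^\dagger)G'')$ inside the expectation defining $w^\dagger Jz$. The Lipschitz property gives
$$
|w^\dagger Jz|\le\frac5m\,\mathbb E\|G''^\dagger z\|^2=5 .
$$

For the second bound, $G''$ is centred and independent of $X$, so $J=\frac1m\mathbb E_{G''}[FG''^\dagger]$. Thus, for any matrix $B$,
$$
|\mathrm{tr}[B^\dagger J]|=\frac1m\big|\mathbb E_{G''}\mathrm{tr}[(BG'')^\dagger F]\big|\le\|B\|_F\Big(\frac1m\mathbb E_{G''}\|F\|_F^2\Big)^{1/2}.
$$
Hence $\|J\|_F^2\le\frac1m\mathbb E_{G''}\|F\|_F^2$, and (3) applies.

For the third bound, $G-AG''$ and $AG+G'+G''$ are jointly circular Gaussian and uncorrelated, so they are independent. Consequently
$$
(\mathbb EJ)A=\frac1m\mathbb E\big[\eta(X+\Xi)G^\dagger\big]=A+\frac1m\mathbb E[FG^\dagger].
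$$
For unit $w,z$, Cauchy-Schwarz bounds $\frac1m|\mathbb E\,w^\dagger FG^\dagger z|$ by $(\mathbb E\|F\|^2/m)^{1/2}$. With (3), this proves (4).

**Step 4: Averaging.** Let $\bar J$ be the average of $J$ over $R=\lceil C\delta^{-3}\log r\rceil$ independent batches. Take $p=2+\log r$. From $\|J\|_p\le\|J\|^{1-2/p}\|J\|_F^{2/p}$ and (4), we get $\mathbb E\|J\|_p^2\le C$. For a large enough constant in $R$, Fact A.3 then gives $\mathbb E\|\bar J-\mathbb EJ\|^2\le\delta^3/2$.

By Markov's inequality, with probability at least $1-\delta$ we have both $\|\bar J-\mathbb EJ\|\le\delta$ and $\|\bar J\|_F^2\le Cr/\delta$. Let $P$ project onto the left singular vectors of $\bar J$ with singular value above $\delta$. Then $\operatorname{rank}P\le Cr/\delta^3$ and $\|(I-P)\bar J\|\le\delta$. To finish, apply $I-P$ to
$$
A=\bar JA+(\mathbb EJ-\bar J)A+\big(A-(\mathbb EJ)A\big)
$$
and use (4). ∎

### B.3 Reducing the error by a constant factor

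**Lemma B.2.** Let $L\ge\log d$ exceed a sufficiently large constant, and let $0<\alpha\le2$. There is a list of strengths, depending only on $L,\alpha$ and with sum $O(\sqrt L\log^{10}L/\alpha)$, that has the following property. For every $\mathcal F\subseteq\mathsf U(d)$ of size at most $e^L$ and operator-norm diameter at most $\alpha$, there is a measurement which, given the probes for any $W\in\mathcal F$, returns a unitary within $\alpha/100$ of $W$ with probability at least $0.9$.

*Proof.* Let $\delta=c_0/\log L$, where the small constant $c_0$ is fixed in the second pass. Set
$$
r_k=4^k\lceil\sqrt L\,\rceil,\qquad \nu_k=\frac{4^k}\alpha=\frac{r_k}{r_0\alpha},\qquad \beta_k=\nu_k(\nu_k+1).
$$
Let $k_-$ and $k_+$ be the least indices with $r_{k_-}\ge r_0/\delta$ and $r_{k_+}\ge r_0^2/\delta^2$. For large $L$, we have $1\le k_-\le k_+\le\log L$.

Write $\tau_r(B)$ for the Frobenius distance from $B$ to the matrices of rank at most $r$. Every step below uses fresh probes.

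**First pass.** We construct sets $\mathcal F=\mathcal F_0\supseteq\dots\supseteq\mathcal F_{k_+}$ that contain $W$, and references $V_k\in\mathcal F_k$, such that
$$
\tau_{r_k}(W'-V_k)\le\frac{\sqrt{r_k}}{\nu_k}\qquad\text{for all }W'\in\mathcal F_k,\ k\ge1. \tag{5}
$$
This implies that $W'-V_k$ has at most $2r_k$ singular values above $1/\nu_k$. For $k=0$, the same conclusion holds with any $V_0\in\mathcal F$, by the diameter bound.

Given $\mathcal F_k$ and $V_k$, read $\lceil2048L/r_k\rceil$ probes of strength $\nu_k$ against $V_k$. Let $V_{k+1}$ be a maximum likelihood candidate in $\mathcal F_k$.

To analyse this step, let $E,Z,\Lambda$ be the matrices of Lemma 4.2 and the inverse covariance for $W$. Let $E',Z',\Lambda'$ be those for another candidate. The two densities have Bhattacharyya coefficient
$$
\frac{\sqrt{\det\Lambda\det\Lambda'}}{\det\big((\Lambda+\Lambda')/2\big)}\le e^{-\|\Lambda-\Lambda'\|_F^2/32}=e^{-\|Z-Z'\|_F^2/16},
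$$
because $-\log\det$ is $\frac14$-strongly convex on $0\prec\Lambda\preceq2I$.

Apply Markov's inequality to the square root of the likelihood ratio. A fixed candidate with $\|Z-Z'\|_F^2>r_k/64$ is at least as likely as $W$ with probability at most $e^{-2L}$. So, except with probability $e^{-L}$, the chosen candidate satisfies $\|Z-Z'\|_F\le\sqrt{r_k}/8$.

Now use the resolvent identity
$$
E-E'=\beta_k^{-1/2}(I-\nu_kE)(Z-Z')(I-\nu_kE').
$$
On the left, project away the eigenspaces of $E$ with eigenvalues of modulus above $1/\nu_k$. On the right, do the same for $E'$. This changes $E-E'$ by a matrix of rank at most $4r_k=r_{k+1}$, and it leaves both outer factors with norm at most $2$. Hence
$$
\tau_{r_{k+1}}(W-V_{k+1})\le\frac4{\nu_k}\cdot\frac{\sqrt{r_k}}8=\frac{\sqrt{r_{k+1}}}{\nu_{k+1}}.
$$
Let $\mathcal F_{k+1}$ consist of all members of $\mathcal F_k$ that satisfy this inequality in place of $W$. This completes the induction.

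Put $V=V_{k_+}$, which belongs to every $\mathcal F_k$. By (5) and the triangle inequality,
$$
\tau_{2r_k}(W'-V)\le\frac{2\sqrt{r_k}}{\nu_k}\qquad\text{for all }W'\in\mathcal F_{k_+},\ 1\le k\le k_+. \tag{6}
$$

**Second pass.** All remaining probes are read against $V$, and from now on $E=V^\dagger W-I$. Start from $P_{k_++1}=I$ and proceed through $k=k_+,\dots,k_-$.

At step $k$, read probes of strength $\nu_k$ and keep the vectors $P_{k+1}u$. On the range of $P_{k+1}$, they have covariance $I+\Sigma$ with
$$
\Sigma=\beta_kP_{k+1}EE^\dagger P_{k+1}.
$$
Each candidate in $\mathcal F_{k_+}$ determines a matrix of this form. Compression does not increase the ordered eigenvalues, and $\beta_k\le2\nu_k^2$. So (6) shows that the eigenvalues after the first $2r_k$ sum to at most $8r_k$.

Apply Lemma B.1 with $r=8r_k$, $m=\lceil r_0^2/(\delta^5r_k)\rceil$ and $D=\operatorname{rank}P_{k+1}$. Except with probability $\delta$, it returns $P_k\preceq P_{k+1}$ of rank at most $Cr_k/\delta^3$ with
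$$
\|(P_{k+1}-P_k)E\|\le2\delta\alpha+C\alpha\,\frac{r_0}{r_k}\min\Big\{\sqrt{r_k},\ \sqrt{1+D/m}\Big\}.
$$

The right side is at most $C\delta\alpha$ at every step. For $k=k_+$, this follows from $r_0/\sqrt{r_k}\le\delta$. For smaller $k$, we have $D\le Cr_k/\delta^3$, so $D/m\le C\delta^2r_k^2/r_0^2$, and also $r_0/r_k\le\delta$.

Sum over the at most $\log L$ steps and take $c_0$ small. The projector $P=P_{k_-}$ then satisfies
$$
\|(I-P)E\|\le\frac\alpha{1000},\qquad \operatorname{rank}P\le\frac{Cr_0}{\delta^4}.
$$
Since $E$ is normal, $\|E(I-P)\|=\|(I-P)E\|$. Thus $\|E-PEP\|\le2\alpha/1000$.

**Third pass.** Read $\lceil Cr_0/\delta^4\rceil$ probes of strength $1/\alpha$, with a large enough constant. By Lemma 4.2, $\|P(\widehat E-E)P\|\le\alpha/1000$ with probability at least $0.99$. Then $V(I+P\widehat EP)$ is within $3\alpha/1000$ of $W$. Return a nearest member of $\mathcal F$.

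**Failure probability and cost.** The failure probability is at most $k_+(e^{-L}+\delta)+0.01\le0.1$. All probe counts and strengths were fixed in advance. The second pass dominates the total strength, contributing
$$
\sum_{k=k_-}^{k_+}O\Big(\frac{r_0^2}{\delta^5r_k}\cdot\frac{\log r_k}{\delta^3}\cdot\frac{r_k}{r_0\alpha}\Big)=O\Big(\frac{\sqrt L\log^{10}L}{\alpha}\Big).\qquad∎
$$

### B.4 Proof of Proposition 4.3

Increasing $L$ to a constant if necessary, we may assume that it is large. We refine the accuracy geometrically, with the failure schedule of [HKOT23]. Here the refinement takes place entirely in the measurement.

Let $\alpha_j=2^{1-j}$, and let $j_*$ be the least index with $\alpha_{j_*}\le\alpha$. We maintain a set $\mathsf S_j\subseteq\mathsf S^\circ$ of diameter at most $\alpha_j$ that contains $W$, starting from $\mathsf S_0=\mathsf S^\circ$.

For each $U\in\mathsf S$, the phases $e^{i\phi}$ with $e^{i\phi}U\in\mathsf S_j$ form a set of diameter at most $\alpha_j$. Put $\zeta=(dL)^{-2}$. Then $\mathsf S_j$ contains a $\zeta\alpha_j$-net $\mathcal F$ of size $O(N/\zeta)\le e^{6L}$. Use Lemma B.2 for $\mathcal F$ with parameters $6L$ and $\alpha_j$.

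Let $W'\in\mathcal F$ be nearest to $W$. Let $s$ be the signal photon number of one run and $\bar\nu$ its total strength. The joint probe states for $W$ and $W'$ differ in norm by at most
$$
\|W-W'\|\,(\mathbb Es^2)^{1/2}\le2\zeta\alpha_jd\bar\nu\le0.01 .
$$
So one run returns a unitary within $\alpha_j/50$ of $W$ with probability at least $0.8$.

Make $C(j_*-j)$ independent runs. Let $\mathsf S_{j+1}$ consist of the members of $\mathsf S_j$ that lie within $\alpha_j/50$ of more than half the outputs. Any two such members are close to a common output, so the diameter is at most $\alpha_j/25\le\alpha_{j+1}$. By Hoeffding's inequality, $W\in\mathsf S_{j+1}$ except with probability $2^{j-j_*}/10$.

Return any member of $\mathsf S_{j_*}$. The total failure probability is at most $0.1$. The bound on the total strength follows from $\sum_{j<j_*}(j_*-j)/\alpha_j=O(1/\alpha)$. ∎

## Appendix C. Proof of Theorem 2.3 and the lower bound in Theorem 3.1

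By purification, we may assume that a parallel protocol uses a fixed pure input state.

### C.1 Constructing the hard rotations

Let $\ell\le p$ and $M=p\ell$. For a sign matrix $X\in\{\pm1\}^{p\times\ell}$ and an amplitude $a>0$, define the real orthogonal matrix
$$
W_X=\exp\begin{pmatrix}0&aX\\-aX^T&0\end{pmatrix}.
$$
Call $X$ *typical* if $\|X\|\le C_0\sqrt p$. By Fact A.1(2), we can fix $C_0\ge1$ so that a uniformly random $X$ is typical with probability at least $1-10^{-4}$.

We always require $\alpha:=C_0a\sqrt p\le1/10$. For typical $X$, we have $\|W_X-I\|\le\alpha$. The upper right block $B_X$ of $W_X$ is obtained by applying the sine to the singular values of $aX$. Therefore
$$
\|B_X-aX\|_F\le\frac{\alpha^2}6\,a\sqrt M. \tag{7}
$$

Let $U_X$ act as $W_X$ on a fixed proper subspace of $\mathbb C^d$, in a fixed orthonormal basis, and as the identity on its orthogonal complement. We say that a protocol *list-decodes* if it outputs at most $2^{M/2}$ sign matrices, and for each typical $X$ the list contains $X$ with probability at least $2/3$.

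**Lemma C.1.** If $a=5\varepsilon/\sqrt p$, tomography over the typical $U_X$ list-decodes. If $a=4\varepsilon$, a constant number of parallel runs of CSEU over the typical $U_X$ list-decode, using only rank-one requests.

*Proof.* A Hamming ball of radius $M/16$ has at most $2^{M/2}$ elements.

For tomography, list the typical matrices whose channels are within $\varepsilon$ of the output. Any two listed matrices $X,X'$ have $\|U_X-U_{X'}\|\le2\varepsilon$ by Fact A.5. Hence $\|B_X-B_{X'}\|_F\le2\varepsilon\sqrt\ell$. By (7), their Hamming distance is at most $(1/5+\alpha^2/6)^2M\le M/16$.

For CSEU, let $|*\rangle$ be a unit vector in the orthogonal complement. Take the input $(|*\rangle+|j\rangle)/\sqrt2$ and the projectors onto $(|*\rangle\pm|i\rangle)/\sqrt2$. The two expectation values differ by $\langle i|W_X|j\rangle$.

Taking medians over a constant number of runs, we estimate each entry of $B_X$ to within $2\varepsilon=a/2$, except with probability $1/100$. By Markov's inequality, at most $3M/100$ estimates fail, with probability at least $2/3$. By (7), at most $M/100$ entries of $B_X-aX$ have modulus at least $a/2$. All other estimates have the correct sign. Output the Hamming ball of radius $M/16$ around the estimated signs. ∎

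### C.2 Dimension counting

The next lemma is an approximate form of the counting bound in [HLS+26, Appendix C.1].

**Lemma C.2.** Let $\Psi_X$ be the final state of a protocol that list-decodes. Suppose a subspace $\mathcal V$ satisfies $\mathbb E_X\operatorname{dist}(\Psi_X,\mathcal V)^2\le1/100$ for uniform $X$. Then $\dim\mathcal V\ge2^{M/2-2}$.

*Proof.* Let $F_X$ be the measurement effect of the event that $X$ is listed. Then $\sum_XF_X\preceq2^{M/2}I$. The average success probability is at least $0.6$. With $\Pi$ the projector onto $\mathcal V$,
$$
\sqrt{0.6}\le\big(\mathbb E_X\|F_X^{1/2}\Pi\Psi_X\|^2\big)^{1/2}+0.1
\le\big(\mathbb E_X\mathrm{tr}[F_X\Pi]\big)^{1/2}+0.1
\le\big(2^{-M/2}\dim\mathcal V\big)^{1/2}+0.1 .
$$
Rearranging proves the claim. ∎

We also use a truncation estimate. Expand a tensor product of at most $s$ factors $I+\Delta_t$ with $\|\Delta_t\|\le\alpha$, and put $Q=\lfloor400s\alpha\rfloor$. The terms of degree above $Q$ have total norm at most
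$$
\sum_{q>Q}\frac{(s\alpha)^q}{q!}\le400^{-(Q+1)}e^{400s\alpha}\le\Big(\frac e{400}\Big)^{Q+1}<0.01. \tag{8}
$$

### C.3 Putting everything together

Let $4\le b\le d/4$ and $p=\ell=b$, so that $M=b^2$. Choose $k=\lfloor d/(2b)\rfloor$ disjoint blocks of $2b$ coordinates. Let $\mathsf S(b,a)$ consist of the unitaries that act as a typical $W_X$ on one block and as the identity elsewhere. This set has at most $d\,2^{b^2}$ elements.

**Proposition C.3.** Suppose $C_0a\sqrt b\le1/10$. If a parallel protocol with $T$ extended queries list-decodes on each of the $k$ blocks using one common input state, then $T=\Omega(d\sqrt b/a)$.

*Proof.* For each block, consider the observable that counts the query registers lying in that block. These observables sum to at most $T$, so one of them has expectation at most $T/k$ in the input state. Fix that block.

Project the input state onto the subspace where this count is at most $s=10^4T/k$. By Markov's inequality, the state changes by at most $0.01$ in norm. The projection does not depend on $X$.

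Decompose the projected state according to which registers lie in the block. The oracles preserve these orthogonal sectors. On each sector, they act as a tensor product of at most $s$ factors $I+\Delta_t$. Every $\Delta_t$ is linear in the $4M$ real entries of $W_X-I$, for inverse and controlled queries as well. For typical $X$, it has norm at most $\alpha$.

By (8), the final state for typical $X$ is within $0.02$ of a fixed vector-valued polynomial of degree at most $Q$ in these entries. Let $\mathcal V$ be the span of its coefficients. Atypical $X$ contribute at most $10^{-4}$ to the mean squared distance. Lemma C.2 gives
$$
\binom{4M+Q}{Q}\ge2^{M/2-2}.
$$
If $Q\le M/100$, the left side is at most $(401e)^{M/100}<2^{M/8}$, which is impossible for $M\ge16$. Thus $400s\alpha>M/100$, and
$$
T=\Omega(kM/\alpha)=\Omega(d\sqrt b/a).\qquad∎
$$

Since $d\le e^{L/2}$, we have $|\mathsf S(b,a)|\le N$ whenever $b^2\le L/2$. We apply Lemma C.1 and Proposition C.3 with two choices of parameters.

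- For tomography, take $b=\lfloor\min\{\sqrt{L/2},d/4\}\rfloor$ and $a=5\varepsilon/\sqrt b$. This gives $T=\Omega(db/\varepsilon)$, the lower bound of Theorem 3.1.
- For CSEU, take $b=\lfloor\min\{\sqrt{L/2},d/4,(40C_0\varepsilon)^{-2}\}\rfloor$ and $a=4\varepsilon$. This gives $T=\Omega(d\sqrt b/\varepsilon)$, which is Theorem 2.3.

In both cases, $b\ge4$ and $\alpha\le1/10$ hold for suitable $d_0$ and $\varepsilon_0$. ∎

## Appendix D. Proof of Theorem 3.2

Since $L\ge2\log d_0$, we may take $L$ as large as needed.

### D.1 Constructing the hard set

Call a power of two $b\in[L^{2/3},L^{3/4}]$ a *level*. There are $\Omega(\log L)$ levels. Since $L\le d$, at least $d/2$ coordinates can be partitioned into blocks of the largest level. Bisect these blocks repeatedly to obtain the blocks of every smaller level.

At level $b$, use the rotations of Appendix C.1 with
$$
p=b/2,\qquad \ell=\lfloor L/(4b)\rfloor,\qquad a=5\varepsilon/\sqrt p .
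$$
Then $\ell\le p$, $L/16\le M\le L/8$ and $\alpha=5C_0\varepsilon$. Pad $W_X$ with the identity to size $b$.

The set $\mathsf S$ contains the unitaries that act as $KW_XK^\dagger$ on one block and as the identity elsewhere. Here the block has any level, $X$ is typical, and $K$ is a Clifford unitary on the block. There are at most $d$ blocks in all, and $2^{O(\log^2L)}$ Clifford unitaries up to phase. Hence
$$
|\mathsf S|\le d\cdot2^{O(\log^2L)}\cdot2^{L/8}\le N .
$$

Fix a tomography protocol for $\mathsf S$ with $T$ ordinary parallel queries and input state $\Psi$. We may assume $T\le dL^{3/5}/\varepsilon$, since otherwise the theorem holds.

For a block $B$, the group $\mathsf U(B)$ acts on the query registers by $g\mapsto(g\oplus I)^{\otimes T}$. Measuring the isotypic components of this action in $\Psi$ gives a random Young diagram $\lambda^B$. Its size is the number of registers lying in $B$.

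Let $R$ be the largest power of two with $L^{6R}\le2^{L/160}$, so that $R=\Theta(L/\log L)$. Put $r_b=R/b$. For large $L$, this is an even integer at every level.

### D.2 The requirement at one level

**Lemma D.1.** There is a constant $c_1>0$ such that every block $B$ of level $b$ with $\mathbb E|\lambda^B|\le4Tb/d$ satisfies
$$
\mathbb E\,\|\lambda^B_{>r_b}\|_2\ge c_1b^{3/2}/\varepsilon .
$$

*Proof.* Suppose not, and write $r=r_b$. Project $\Psi$ onto the diagrams with
$$
|\lambda|\le s:=10^5\,Tb/d,\qquad \|\lambda_{>r}\|_2\le10^5c_1b^{3/2}/\varepsilon .
$$
By Markov's inequality, the resulting vector $\Psi'$ is within $0.01$ of $\Psi$.

By Fact A.4(1), there is an isometry $\iota$ on these components that replaces each $\mathcal W_\lambda$ by $\mathcal W_{\lambda_{\le r}}\otimes\mathcal W_{\lambda_{>r}}$. It intertwines the action of $g$ with $\pi_1(g)\pi_2(g)$, where $\pi_1$ acts on the first factors and $\pi_2$ on the second. We show that both factors can be approximated in spaces too small for Lemma C.2.

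**The later rows.** For every sign matrix $X$, put $\Phi_X=\pi_2(KW_XK^\dagger)\iota\Psi'$.

If $X,X'$ differ in one entry, then $\|W_X-W_{X'}\|_F\le2\sqrt2a$. So $W_X^\dagger W_{X'}=e^{iH}$ with $H$ Hermitian and $\|H\|_F\le5a$. The matrix $H$ is traceless, because the principal logarithm of a real orthogonal matrix near $I$ is antisymmetric. Writing $\mathrm d\pi_2$ for the Lie algebra action,
$$
\|\Phi_X-\Phi_{X'}\|\le\|\mathrm d\pi_2(KHK^\dagger)\,\iota\Psi'\| .
$$

The Clifford group is a unitary $2$-design [DCEL09], so in the notation of Fact A.4(3),
$$
\mathbb E_K\,(KHK^\dagger)^{\otimes2}=\frac{\|H\|_F^2}{b^2-1}\sum_jH_j\otimes H_j .
$$
That fact now gives
$$
\mathbb E_K\|\Phi_X-\Phi_{X'}\|^2\le\frac{25a^2}{b^2-1}\Big(\frac{10^{10}c_1^2b^3}{\varepsilon^2}+bs\Big)\le C\big(c_1^2+L^{-1/15}\big)\le10^{-6}
$$
for small $c_1$ and large $L$. Fix $K$ for which this bound holds on average over neighbouring pairs $X,X'$.

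Expand $X\mapsto\Phi_X$ in the Fourier basis of the cube $\{\pm1\}^M$. By Parseval's identity,
$$
\sum_S|S|\,\|\widehat\Phi(S)\|^2=\frac M4\,\mathbb E_{X\sim X'}\|\Phi_X-\Phi_{X'}\|^2\le10^{-6}M .
$$
Deleting the coefficients of degree above $M/100$ therefore changes $\Phi_X$ by at most $0.01$ in root mean square. The truncated vectors $\widetilde\Phi_X$ lie in a fixed space of dimension at most $\sum_{q\le M/100}\binom Mq\le2^{M/10}$.

**The first rows.** Let $X$ be typical and write $KW_XK^\dagger=I+\Delta$. By Fact A.4(1), on each component $\pi_1(I+\Delta)$ is the compression of $(I+\Delta\otimes I_r)^{\otimes s'}$ to a fixed subspace of the symmetric tensors, for some $s'\le s$.

Truncate at degree $Q=\lfloor400s\alpha\rfloor$. By (8), this gives an operator $A_X$ within $0.01$ of $\pi_1(I+\Delta)$. Also $Q\le CbL^{3/5}\le L^2-1$.

After compression to symmetric tensors, the degree-$q$ term is a linear function of $\mathrm{Sym}^q(\Delta\otimes I_r)$. This matrix is the same for all components and has at most $(q+1)^{2br}$ entries. So all $A_X$ lie in a fixed operator space of dimension at most
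$$
(Q+1)^{2br+1}\le L^{6R}\le2^{M/10}.
$$

**Conclusion.** The vectors $\iota^\dagger A_X\widetilde\Phi_X$ span a space of dimension at most $2^{M/5}$. Adding the errors from the projection, the two truncations and the atypical $X$, the true final states have root mean square distance at most $0.05$ from this space. The protocol list-decodes by Lemma C.1, so Lemma C.2 gives $2^{M/5}\ge2^{M/2-2}$. This is false for large $L$. ∎

### D.3 Summing over the levels

Level $b$ has at least $d/(2b)$ blocks, and their expected diagram sizes sum to at most $T$. So at least half of them satisfy the hypothesis of Lemma D.1. This gives
$$
\sqrt{r_b}\sum_{B\text{ of level }b}\mathbb E\|\lambda^B_{>r_b}\|_2\ \ge\ \frac{c_1d\sqrt R}{4\varepsilon}. \tag{9}
$$

Define
$$
t_b(k)=\sum_{B\text{ of level }b}\mathbb E\,|\lambda^B_{>k}|\ \in[0,T].
$$
The isotypic projectors of a block and of its two halves commute, so the three diagrams can be measured together. Fact A.4(2) then shows that $t_b(k)\le t_{2b}(k)$ for consecutive levels.

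Rows of a diagram are nonincreasing. For even $k$, the rows $k+1,\dots,2k$ therefore have Euclidean norm at most
$$
\sqrt k\,\lambda_k\le\frac2{\sqrt k}\big(|\lambda_{>k/2}|-|\lambda_{>k}|\big).
$$
Summing over $k=2^ir_b$ bounds the left side of (9) by
$$
2\sum_{i\ge0}2^{-i/2}\Big(t_b(2^ir_b/2)-t_b(2^ir_b)\Big).
$$

Fix $i$ and sum the bracket over the levels. Since $r_{2b}=r_b/2$, we have $t_b(2^ir_b/2)\le t_{2b}(2^ir_{2b})$. The sum thus telescopes to at most $T$. Summing (9) over all levels yields
$$
\Omega(\log L)\cdot\frac{d\sqrt R}{\varepsilon}\ \le\ 2T\sum_{i\ge0}2^{-i/2}\ \le\ 7T .
$$
With $R=\Theta(L/\log L)$, this is $T=\Omega(d\sqrt{L\log L}/\varepsilon)$. ∎

## Appendix E. Proof of Corollary 3.3

**Upper bounds.** Let $\zeta=c\varepsilon/d^2$. Choose the positions of the gates and approximate each gate to within $\zeta/G$. This gives an operator-norm $\zeta$-net of the circuits with
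$$
L=O\big(G\log(nG/\zeta)\big)=O\big(G(n+\log(1/\varepsilon))\big).
$$

Apply Theorem 2.2 or 3.1 to the net. At a constant factor in cost, we may take accuracy $\varepsilon/2$ and success probability $0.9$. Either protocol uses $T=O(d^2/\varepsilon)$ queries. Replacing a net point by a circuit within $\zeta$ changes the outcome distribution by at most $T\zeta\le0.1$, for small $c$. It changes the channel and every requested value by at most $2\zeta\le\varepsilon/2$. Substituting the value of $L$ gives the upper bounds.

**Lower bounds.** A member of $\mathsf S(b,a)$ acts nontrivially on $2b$ computational basis vectors, so it is a product of $O(b^2)$ two-level unitaries. Each has an ancilla-free circuit of $O(n^3)$ two-qubit gates [BBC+95].

For tomography, use Appendix C.3 with $b=\lfloor c\sqrt{G/n^3}\rfloor$. The assumptions on $G$ ensure $4\le b\le d/4$, and we obtain $\Omega(db/\varepsilon)$. For CSEU, also cap $b$ at $\lfloor(40C_0\varepsilon)^{-2}\rfloor$, which gives $\Omega(d\sqrt b/\varepsilon)$.

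Finally, if $\varepsilon\ge d^{-1/2}$, the choice $b=\lfloor(40C_0\varepsilon)^{-2}\rfloor$ is admissible. The resulting circuits have $O(n^3\varepsilon^{-4})$ gates and require $\Omega(d/\varepsilon^2)$ parallel queries. ∎
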